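\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rob}{\mathrm{rob}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\Gt}{G_{\mathrm{tot}}}
\newcommand{\Joff}{J_{\mathrm{off}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distributionally Robust Listwise Preference Optimization\\ by a Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

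\begin{document}
\maketitle

\begin{abstract}
Wu et al.\ (2026) introduced a total-variation robust Plackett--Luce objective for language-model alignment. They proved that online training reaches a Moreau-envelope stationary point in $O(\varepsilon^{-2})$ steps, although the loss is nonsmooth and the candidate lists depend on the policy. Their proof smooths a maximum over $K!$ rankings, bounds the Hessian of the smoothed objective, passes to a limit, and then validates the stochastic oracle by Clarke calculus. We replace all of these steps with one inequality for a single sample, obtained by applying $w\ge 1+\log w$ to the likelihood ratio of two policies. Its expectation gives weak convexity and the validity of the oracle at once. The convergence theorem follows with the same algorithm, stepsize and constants, using only Taylor's theorem and elementary convexity. We also give short proofs of the accompanying sorting and offline theorems.
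\end{abstract}

\section{Introduction}
\label{sec:intro}

Direct preference optimization fits a policy to comparisons between responses \citep{rafailov2023}. When the feedback ranks $K$ responses, the natural loss is the negative Plackett--Luce (PL) log-likelihood \citep{plackett1975,xia2008}. To allow for unreliable rankings, \citet{wu2026} maximize this loss over a total-variation ball around the observed label. They prove three theorems: the worst ranking is found by sorting, offline training converges to a global optimum, and online training converges to a stationary point.

The online theorem is the substantial one, and it is our main subject. Two difficulties meet in it. The loss has kinks where scores are tied, and the expectation is taken under a law that moves with the parameter. The existing proof differentiates this expectation twice after smoothing, to obtain weak convexity. It then differentiates the expectation again in the sense of \citet{clarke1990}, to identify the mean of the update direction.

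We do not differentiate the expectation at all. To compare the objective at two parameters $\theta$ and $u$, we write both values as expectations under the policy at $\theta$. The integrand for $u$ is a likelihood ratio times a nonnegative convex loss. Bounding this product from below produces the algorithm's update direction as the linear term and the weak-convexity constant as the quadratic term. The convergence argument needs nothing more.

\subsection{Contributions}

\begin{itemize}
\item \textbf{One inequality for the objective and the oracle.} Proposition~\ref{prop:model} gives a quadratic lower bound that holds for every sample, including samples with tied scores. It replaces the smoothing argument and the nonsmooth calculus of \citet{wu2026}.
\item \textbf{The online theorem at full strength.} Theorem~\ref{thm:online} is their Theorem~3, with no added hypothesis and no loss in any constant. The proof is self-contained, down to the differentiability of the Moreau envelope.
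\item \textbf{The remaining guarantees.} Theorems~\ref{thm:sort} and~\ref{thm:offline} are their Theorems~1 and~2. The first follows by comparing sums term by term, with no exchange argument or separate treatment of ties. The second uses the same estimates as the online theorem.
\end{itemize}

\subsection{Relation to Prior Analyses}

The objective, the algorithms and the three theorems are due to \citet{wu2026}. Their online analysis builds on the pairwise analysis of \citet{li2026}, who also establish weak convexity by smoothing and bounding a Hessian. \citet{li2026} state their oracle guarantee as a quadratic lower model, and we use that form too. What we add is a direct, sample-by-sample derivation of the model. Table~\ref{tab:compare} lists the steps that this removes.

The tools are known. The bound $w\ge1+\log w$ for a likelihood ratio is used in policy search with nonnegative rewards; see \citet[Lemma~1]{leroux2016} and the earlier work of \citet{dayan1997}. There the reward does not depend on the parameter, while here it is a nonsmooth convex function of it. The score-function term of the oracle goes back to \citet{williams1992}. The passage from a lower model to a stationarity rate is the argument of \citet[Theorem~2.1]{davis2018}, and the offline argument is the classical one \citep{nemirovski2009}. We write out both. The fact that the ascending order has the smallest PL probability already appears in \citet{cao2007}.

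\begin{table}[t]
\centering\small
\caption{Steps in the two proofs of the online theorem.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
\textbf{Step} & \textbf{\citet{wu2026}} & \textbf{This paper}\\
\midrule
Weak convexity & Smoothing over $K!$ rankings, Hessian of the expectation, limit & Expectation of inequality \eqref{eq:pointwise}\\
Validity of the oracle & Danskin's theorem, Clarke sum and product rules, Aumann expectations & The same expectation\\
Descent & Normal-cone optimality condition, monotonicity of subdifferentials & Comparison of two function values\\
\bottomrule
\end{tabularx}
\end{table}

\section{Background: The Listwise PL Loss}
\label{sec:background}

Fix $K\ge2$. A sample $Z=(x,Y,\sigma^\star)$ consists of a prompt $x$, a list $Y=(y_1,\dots,y_K)$ of responses, possibly with repetitions, and an observed ranking $\sigma^\star$ in the symmetric group $S_K$. For a ranking $\sigma$, the response in position $i$ is $y_{\sigma_i}$. Given real scores $s_i=s_\theta(x,y_i)$, the PL loss is
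\begin{equation}
\ell_{\PL}(\theta;x,Y,\sigma):=\sum_{i=1}^K\Big(\log\sum_{j=i}^K e^{s_{\sigma_j}}-s_{\sigma_i}\Big).
\label{eq:pl}
\end{equation}
Sections~\ref{sec:robust} and~\ref{sec:sort} allow arbitrary scores. Norms are Euclidean, and all given maps and kernels are measurable.

\section{The TV-Robust Loss}
\label{sec:robust}

\begin{definition}[Robust loss]
For $\rho\in[0,1]$, let
\[
\ell_{\rob}(\theta;Z):=\max\big\{\E_{\sigma\sim P}[\ell_{\PL}(\theta;x,Y,\sigma)]:\ \TV(P,\delta_{\sigma^\star})\le\rho\big\},
\]
where $P$ ranges over distributions on $S_K$ and $\TV(P,Q)=\frac12\|P-Q\|_1$.
\end{definition}

\begin{lemma}[Decomposition]
\label{lem:tv}
$\ell_{\rob}(\theta;Z)=(1-\rho)\,\ell_{\PL}(\theta;x,Y,\sigma^\star)+\rho\max_{\sigma\in S_K}\ell_{\PL}(\theta;x,Y,\sigma)$.
\end{lemma}

Appendix~\ref{app:finite} contains the proof.

\section{The Worst-Case Ranking}
\label{sec:sort}

\begin{theorem}[Ascending order is worst]
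\label{thm:sort}
Every $\sigma\in S_K$ with $s_{\sigma_1}\le\dots\le s_{\sigma_K}$ maximizes $\ell_{\PL}(\theta;x,Y,\cdot)$. In particular, a maximizer can be found in $O(K\log K)$ time, and ties may be broken arbitrarily.
\end{theorem}

The proof is also in Appendix~\ref{app:finite}. From now on, $\sigma^{\mathrm{sel}}=\sigma^{\mathrm{sel}}(\theta;x,Y)$ denotes the ascending order under a fixed tie-breaking rule.

\section{Optimization Theory}
\label{sec:theory}

We use the model of \citet{wu2026}, including the unscaled score convention in which their theorems are stated.

\begin{assumption}[Log-linear policies]
\label{ass:model}
The response set $\mathcal Y$ is finite, the features $\psi(x,y)\in\R^d$ satisfy $\|\psi(x,y)\|\le B_\psi$ with $B_\psi>0$, and $\pi_\theta(y\mid x)\propto\exp\ip{\theta}{\psi(x,y)}$. The feasible set is $\Theta=\{\theta:\|\theta\|\le B\}$ with $B>0$. The scores are $s_\theta(x,y)=\log[\pi_\theta(y\mid x)/\pi_{\theta_{\rf}}(y\mid x)]$ for a fixed $\theta_{\rf}\in\Theta$.
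\end{assumption}

Write $\Pi_\Theta$ for the projection onto $\Theta$, and set
\[
D:=\sup_{\theta\in\Theta}\|\theta-\theta_{\rf}\|,\qquad C_G:=2KB_\psi,\qquad C_L:=K(\log K+2DB_\psi).
\]
Let $P_\theta(Y\mid x):=\prod_{i=1}^K\pi_\theta(y_i\mid x)$. Both $\ell_{\PL}$ and $-\log P_\theta$ are sums of $K$ negative logarithms of softmax probabilities, so one estimate covers both.

\begin{lemma}[Softmax bounds]
\label{lem:softmax}
Under Assumption~\ref{ass:model}, let $H(\theta)$ be either $\ell_{\PL}(\theta;x,Y,\sigma)$ or $-\log P_\theta(Y\mid x)$. For all $\theta,u\in\R^d$,
\[
\|\nabla H(\theta)\|\le C_G,\qquad
0\le H(u)-H(\theta)-\ip{\nabla H(\theta)}{u-\theta}\le\tfrac12KB_\psi^2\|u-\theta\|^2 .
\]
\end{lemma}

Define, with the ranking $\sigma^{\mathrm{sel}}$ held fixed in the differentiation,
\[
g(\theta;Z):=(1-\rho)\nabla\ell_{\PL}(\theta;x,Y,\sigma^\star)+\rho\,\nabla\ell_{\PL}(\theta;x,Y,\sigma^{\mathrm{sel}}).
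\]

\begin{lemma}[Robust-loss bounds]
\label{lem:loss}
Under Assumption~\ref{ass:model}, $\|g(\theta;Z)\|\le C_G$ and
\begin{equation}
\ell_{\rob}(u;Z)\ge\ell_{\rob}(\theta;Z)+\ip{g(\theta;Z)}{u-\theta}\qquad\text{for all }\theta,u\in\R^d .
\label{eq:support}
\end{equation}
The function $\ell_{\rob}(\cdot\,;Z)$ is convex and $C_G$-Lipschitz, and on $\Theta$ it takes values in $[0,C_L]$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:bounds}.

\subsection{Offline Setting: Fixed Lists}

For a fixed data distribution $\mathcal D$, the objective $\Joff(\theta):=\E_{Z\sim\mathcal D}[\ell_{\rob}(\theta;Z)]$ is convex and Lipschitz by Lemma~\ref{lem:loss}. Starting from $\theta_0\in\Theta$, iterate $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta\widehat g_t)$. Throughout, $\E_t$ denotes expectation given the history up to $\theta_t$.

\begin{theorem}[Offline rate]
\label{thm:offline}
Let Assumption~\ref{ass:model} hold. Suppose that $\E_t\widehat g_t$ is a subgradient of $\Joff$ at $\theta_t$ and that $\E_t\|\widehat g_t\|^2\le M^2:=4K^2B_\psi^2+\sigma_g^2/B_s$, where $B_s$ is the batch size and $\sigma_g\ge0$. With $\eta=2B/(M\sqrt T)$, the average $\bar\theta_T=T^{-1}\sum_{t<T}\theta_t$ satisfies
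\[
\E[\Joff(\bar\theta_T)]-\min_\Theta\Joff\le\frac{2BM}{\sqrt T}.
\]
For constant $B_s$, accuracy $\varepsilon$ therefore requires $O(\varepsilon^{-2})$ samples.
\end{theorem}

By Lemma~\ref{lem:loss}, any subgradient of the average robust loss over a batch drawn from $\mathcal D$ meets these conditions. The proof is in Appendix~\ref{app:offline}.

\subsection{Online Setting: Policy-Generated Lists}

\begin{assumption}[On-policy sampling]
\label{ass:online}
At parameter $\theta$, a sample $Z$ is generated by $x\sim\mathcal D_x$, $Y\sim P_\theta(\cdot\mid x)$ and $\sigma^\star\sim p^\star(\cdot\mid x,Y)$. Neither $\mathcal D_x$ nor $p^\star$ depends on $\theta$.
\end{assumption}

Write $\E_\theta$ for expectation under this law. The online objective and the oracle are
\[
J(\theta):=\E_\theta[\ell_{\rob}(\theta;Z)],\qquad
G(\theta;Z):=g(\theta;Z)+\ell_{\rob}(\theta;Z)\,S_\theta(x,Y),
\]
where $S_\theta(x,Y):=\nabla_\theta\log P_\theta(Y\mid x)$. The constants of \citet{wu2026} are
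\begin{equation}
\kappa:=2C_G^2+KB_\psi^2C_L=K^2B_\psi^2(8+\log K+2DB_\psi),\qquad
\Gt^2:=2C_G^2+2(C_GC_L)^2 .
\label{eq:constants}
\end{equation}

\begin{proposition}[Quadratic lower model]
\label{prop:model}
Let Assumptions~\ref{ass:model} and~\ref{ass:online} hold. For all $\theta,u\in\Theta$ and every sample $Z$, we have $\|G(\theta;Z)\|\le\Gt$ and
\begin{equation}
\frac{P_u(Y\mid x)}{P_\theta(Y\mid x)}\,\ell_{\rob}(u;Z)\ \ge\ \ell_{\rob}(\theta;Z)+\ip{G(\theta;Z)}{u-\theta}-\frac\kappa2\|u-\theta\|^2 .
\label{eq:pointwise}
\end{equation}
Consequently, with $\bar G(\theta):=\E_\theta[G(\theta;Z)]$,
\begin{equation}
J(u)\ \ge\ J(\theta)+\ip{\bar G(\theta)}{u-\theta}-\frac\kappa2\|u-\theta\|^2 .
\label{eq:model}
\end{equation}
In particular, $J$ is continuous on $\Theta$ and $\kappa$-weakly convex there, meaning that $J+\frac\kappa2\|\cdot\|^2$ is convex.
\end{proposition}

\paragraph{Algorithm and stationarity measure.}
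The Robust PL-SAIL algorithm of \citet{wu2026} starts at $\theta_0\in\Theta$. At step $t=0,\dots,T-1$, it draws $B_s\ge1$ independent samples $Z_i$ at parameter $\theta_t$ and sets
\begin{equation}
\widehat G_t=\frac1{B_s}\sum_{i=1}^{B_s}G(\theta_t;Z_i),\qquad\theta_{t+1}=\Pi_\Theta(\theta_t-\eta\widehat G_t).
\label{eq:algorithm}
\end{equation}
It returns $\theta_R$ for an independent uniform index $R\in\{0,\dots,T-1\}$. Stationarity is measured by the gradient of the Moreau envelope
\begin{equation}
F_\lambda(\theta):=\min_{u\in\Theta}\Big\{J(u)+\frac1{2\lambda}\|u-\theta\|^2\Big\},\qquad\theta\in\R^d .
\label{eq:envelope}
\end{equation}

\begin{theorem}[Online rate]
\label{thm:online}
Let Assumptions~\ref{ass:model} and~\ref{ass:online} hold, fix $\lambda\in(0,1/\kappa)$, and put $\Delta_0:=F_\lambda(\theta_0)-\min_\Theta J$. Then $F_\lambda$ is differentiable, and algorithm \eqref{eq:algorithm} with $\eta=\sqrt{2\lambda\Delta_0/(\Gt^2T)}$ satisfies
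\[
\E\|\nabla F_\lambda(\theta_R)\|^2\le\frac2{1-\kappa\lambda}\sqrt{\frac{2\Delta_0\Gt^2}{\lambda T}} .
\]
\end{theorem}

\begin{corollary}[Complexity]
\label{cor:complexity}
We have $\E\|\nabla F_\lambda(\theta_R)\|^2\le\varepsilon$ once $T\ge8\Delta_0\Gt^2/[\lambda(1-\kappa\lambda)^2\varepsilon^2]$. For $\lambda=1/(2\kappa)$, this threshold is
\[
\frac{64\,\kappa\Delta_0\Gt^2}{\varepsilon^2}=O\!\left(\frac{\Delta_0K^6B_\psi^4(\log K+DB_\psi)^3}{\varepsilon^2}\right).
\]
\end{corollary}

Appendix~\ref{app:online} proves the proposition, the theorem and the corollary. The next two remarks are not used in those proofs.

\begin{remark}[The oracle is a Clarke subgradient in expectation]
Proposition~\ref{prop:model} also holds on a ball larger than $\Theta$, with larger constants. Hence $J$ is Lipschitz near each $\theta\in\Theta$, and $\liminf_{t\downarrow0}[J(\theta+tv)-J(\theta)]/t\ge\ip{\bar G(\theta)}{v}$ for every $v$. Clarke's directional derivative is at least this lower limit, so $\bar G(\theta)$ is a Clarke subgradient of $J$. This recovers the oracle property established by \citet{wu2026}.
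\end{remark}

\begin{remark}[Dependence on the list size]
Given $x$, the vector $S_\theta$ is a sum of $K$ independent centered copies of $\psi(x,y)$, so $\E_\theta\|S_\theta\|^2\le KB_\psi^2$. Thus $\E_t\|\widehat G_t\|^2\le2C_G^2+2KB_\psi^2C_L^2$. The descent argument uses $\Gt^2$ only as a bound on this second moment. We may therefore substitute the smaller quantity in both the stepsize and the conclusion, which changes $K^6$ to $K^5$ in Corollary~\ref{cor:complexity}.
\end{remark}

\section{Conclusion}

The online guarantee for robust listwise preference optimization rests on the single-sample inequality \eqref{eq:pointwise}. That inequality uses only the bounds of Lemmas~\ref{lem:softmax} and~\ref{lem:loss}: the loss is nonnegative, bounded, convex and Lipschitz, and the log-probability of a list has bounded gradient and curvature. Ties and the number of rankings play no role in it.

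\paragraph{Limitations.}
The results concern log-linear policies, and the online guarantee is one of stationarity. As in the original theorem, the stepsize depends on $\Delta_0$. We report no experiments.

\appendix

\section{Proofs of the decomposition and the sorting theorem}
\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Since $\TV(P,\delta_{\sigma^\star})=1-P(\sigma^\star)$, the feasible distributions are exactly the mixtures $(1-\rho)\delta_{\sigma^\star}+\rho Q$, with $Q$ any distribution on $S_K$. The expected loss is largest when $Q$ is a point mass at a maximizing ranking.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sort}]
In \eqref{eq:pl}, the sum $\sum_is_{\sigma_i}$ does not depend on $\sigma$. For each $i$, the sum $\sum_{j\ge i}e^{s_{\sigma_j}}$ is at most the sum of the $K-i+1$ largest of $e^{s_1},\dots,e^{s_K}$. An ascending order attains this bound for every $i$ simultaneously.
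\end{proof}

\section{Proofs of the softmax and robust-loss bounds}
\label{app:bounds}

\begin{proof}[Proof of Lemma~\ref{lem:softmax}]
In both cases, $H$ is a sum of $K$ functions of the form
\begin{equation}
h(\theta)=\log\sum_{j=1}^m\exp\ip{\theta-\theta'}{a_j-a_1},\qquad\|a_j\|\le B_\psi .
\label{eq:stage}
\end{equation}
For the $i$th term of $\ell_{\PL}$, take $\theta'=\theta_{\rf}$ and let the $a_j$ be $\psi(x,y_{\sigma_i}),\dots,\psi(x,y_{\sigma_K})$; the normalizing constants of the policies cancel in score differences. For $-\log\pi_\theta(y_i\mid x)$, take $\theta'=0$ and let the $a_j$ be the features of all responses, with $\psi(x,y_i)$ first.

Let the random vector $a$ equal $a_j$ with probability proportional to $\exp\ip{\theta-\theta'}{a_j}$. Then $\nabla h=\E a-a_1$ has norm at most $2B_\psi$, and
\[
0\le v^\top\nabla^2h\,v=\operatorname{Var}\ip va\le B_\psi^2\|v\|^2 .
\]
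Sum over the $K$ terms and apply Taylor's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
The vector $g$ is a convex combination of two PL gradients, so $\|g\|\le C_G$. Fix $\theta$ and its ranking $\sigma^{\mathrm{sel}}$. The function
\[
u\mapsto(1-\rho)\ell_{\PL}(u;x,Y,\sigma^\star)+\rho\,\ell_{\PL}(u;x,Y,\sigma^{\mathrm{sel}})
\]
is convex and has gradient $g(\theta;Z)$ at $\theta$. By Lemma~\ref{lem:tv} and Theorem~\ref{thm:sort}, it lies below $\ell_{\rob}(\cdot\,;Z)$ and agrees with it at $\theta$. This proves \eqref{eq:support}, and hence convexity. Using \eqref{eq:support} also with $u$ and $\theta$ exchanged gives the Lipschitz bound.

For $\theta\in\Theta$, each term \eqref{eq:stage} of $\ell_{\PL}$ is the logarithm of a sum of at most $K$ positive numbers. The first of these is $1$, and none exceeds $e^{2DB_\psi}$. Thus every PL loss lies in $[0,C_L]$, and so does $\ell_{\rob}$.
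\end{proof}

\section{Offline theory: proof}
\label{app:offline}

Projection onto $\Theta$ does not increase the distance to any $u\in\Theta$. Hence, for all $\theta,v\in\R^d$,
\begin{equation}
\|\Pi_\Theta(\theta-\eta v)-u\|^2\le\|\theta-u\|^2+2\eta\ip v{u-\theta}+\eta^2\|v\|^2 .
\label{eq:step}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Let $u$ minimize $\Joff$ on $\Theta$. Apply \eqref{eq:step} with $\theta=\theta_t$ and $v=\widehat g_t$, and use $\ip{\E_t\widehat g_t}{u-\theta_t}\le\Joff(u)-\Joff(\theta_t)$. Taking expectations and summing gives
\[
2\eta\sum_{t<T}\E[\Joff(\theta_t)-\Joff(u)]\le\|\theta_0-u\|^2+T\eta^2M^2\le8B^2 .
\]
Divide by $2\eta T$ and apply Jensen's inequality.
\end{proof}

\section{Online theory: proofs}
\label{app:online}

\subsection{The lower model (Proposition~\ref{prop:model})}

\begin{proof}
Fix $Z$ and abbreviate
\[
f=\ell_{\rob}(\cdot\,;Z),\quad g=g(\theta;Z),\quad S=S_\theta(x,Y),\quad \delta=u-\theta,\quad w=\frac{P_u(Y\mid x)}{P_\theta(Y\mid x)} .
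\]
Lemma~\ref{lem:softmax}, applied to $-\log P_\theta$, gives $\|S\|\le C_G$ and
\[
w\ \ge\ 1+\log w\ \ge\ 1+\ip S\delta-\tfrac12KB_\psi^2\|\delta\|^2 .
\]
Multiply by $f(u)\in[0,C_L]$. Then use the two bounds $f(u)\ge f(\theta)+\ip g\delta$ and $|f(u)-f(\theta)|\le C_G\|\delta\|$ from Lemma~\ref{lem:loss}:
\begin{align*}
w f(u)&\ \ge\ f(u)+f(u)\ip S\delta-\tfrac12KB_\psi^2C_L\|\delta\|^2\\
&\ \ge\ f(\theta)+\ip g\delta+f(\theta)\ip S\delta-\big(C_G^2+\tfrac12KB_\psi^2C_L\big)\|\delta\|^2 .
\end{align*}
This is \eqref{eq:pointwise}. Also $\|G(\theta;Z)\|\le C_G+C_LC_G\le\Gt$.

By Assumption~\ref{ass:online}, $w$ is the density of the law of $Z$ at $u$ with respect to its law at $\theta$. Hence $\E_\theta[w f(u)]=J(u)$, and taking $\E_\theta$ in \eqref{eq:pointwise} yields \eqref{eq:model}.

Adding $\frac\kappa2\|u\|^2$ to both sides of \eqref{eq:model} shows that $J+\frac\kappa2\|\cdot\|^2$ has a supporting affine function at every point of $\Theta$, so it is convex. Using \eqref{eq:model} in both directions gives $|J(u)-J(\theta)|\le\Gt\|\delta\|+\frac\kappa2\|\delta\|^2$, so $J$ is continuous.
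\end{proof}

\subsection{The gradient of the envelope}

The following formula is classical \citep{moreau1965}. Compactness of $\Theta$ gives it a short proof.

\begin{lemma}[Envelope gradient]
\label{lem:envelope}
For $\lambda\in(0,1/\kappa)$ and $\theta\in\R^d$, the minimum in \eqref{eq:envelope} is attained at a unique point $p(\theta)$, and $\nabla F_\lambda(\theta)=(\theta-p(\theta))/\lambda$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:model}, the function being minimized is continuous and strictly convex on the compact convex set $\Theta$. It therefore has a unique minimizer. As $h\to0$, every limit point of $p(\theta+h)$ is a minimizer for $\theta$, so $p(\theta+h)\to p(\theta)$. Use $p(\theta+h)$ as a competitor in $F_\lambda(\theta)$, and $p(\theta)$ as a competitor in $F_\lambda(\theta+h)$, to get
\[
\frac{\ip{\theta-p(\theta+h)}h}\lambda\ \le\ F_\lambda(\theta+h)-F_\lambda(\theta)-\frac{\|h\|^2}{2\lambda}\ \le\ \frac{\ip{\theta-p(\theta)}h}\lambda .
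\]
The outer terms differ by $o(\|h\|)$.
\end{proof}

\subsection{Convergence (Theorem~\ref{thm:online} and Corollary~\ref{cor:complexity})}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Note that $F_\lambda\ge\min_\Theta J$ everywhere. If $\Delta_0=0$, then $\eta=0$ and every iterate equals $\theta_0$, which minimizes $F_\lambda$, so the gradient vanishes. Assume that $\Delta_0>0$.

Write $p_t=p(\theta_t)$. We have $\E_t\widehat G_t=\bar G(\theta_t)$ and $\|\widehat G_t\|\le\Gt$. Use $p_t$ as a competitor in $F_\lambda(\theta_{t+1})$ and apply \eqref{eq:step} with $u=p_t$:
\[
\E_tF_\lambda(\theta_{t+1})\le J(p_t)+\frac{\E_t\|\theta_{t+1}-p_t\|^2}{2\lambda}
\le F_\lambda(\theta_t)+\frac\eta\lambda\ip{\bar G(\theta_t)}{p_t-\theta_t}+\frac{\eta^2\Gt^2}{2\lambda}.
\]
Since $\theta_t\in\Theta$ is a competitor in $F_\lambda(\theta_t)$, we have $J(p_t)-J(\theta_t)\le-\|p_t-\theta_t\|^2/(2\lambda)$. Together with \eqref{eq:model} and Lemma~\ref{lem:envelope}, this gives
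\[
\ip{\bar G(\theta_t)}{p_t-\theta_t}\le J(p_t)-J(\theta_t)+\frac\kappa2\|p_t-\theta_t\|^2
\le-\frac{\lambda(1-\kappa\lambda)}2\|\nabla F_\lambda(\theta_t)\|^2 .
\]
Substitute this bound, take expectations, sum over $t<T$, and divide by $\eta T$. Since $F_\lambda(\theta_0)-\E F_\lambda(\theta_T)\le\Delta_0$, we obtain
\[
\frac{1-\kappa\lambda}2\,\E\|\nabla F_\lambda(\theta_R)\|^2\le\frac{\Delta_0}{\eta T}+\frac{\eta\Gt^2}{2\lambda}=\sqrt{\frac{2\Delta_0\Gt^2}{\lambda T}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Require the bound of Theorem~\ref{thm:online} to be at most $\varepsilon$, and solve for $T$. For $K\ge2$, \eqref{eq:constants} gives $\kappa=O(K^2B_\psi^2(\log K+DB_\psi))$ and $\Gt^2=O(K^4B_\psi^2(\log K+DB_\psi)^2)$.
\end{proof}

\end{document}
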